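# On the size of the cut coefficients in dual dynamic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the length of the numbers produced by dual dynamic programming with exact cuts. For every $d\ge2$ and $T\ge 4$ we construct a deterministic $T$-stage linear program of polynomial size, with $d$ state variables, on which every run computes a cut coefficient of more than $d^{T-3}$ bits, although for fixed $d$ it converges in $O(T)$ iterations. For deterministic programs and extreme-point dual solutions, this is sharp up to a factor polynomial in the input size and the iteration count. A second example, with two state variables and bounded data, needs exponential space merely to bring the lower bound within $T/11$ of the optimal value.

## 1 Introduction

Multistage linear programs are often solved by approximating each future cost function from below with cuts. Nested Benders decomposition [2] works in this way, as does its sampling version, the stochastic dual dynamic programming (SDDP) algorithm of Pereira and Pinto [14]. When each stage has one outcome, SDDP is called dual dynamic programming (DDP).

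Following work of Chen and Powell [3] and Linowsky and Philpott [13], Philpott and Guan [15] based the convergence of these methods on a finiteness lemma: extreme-point dual solutions yield only finitely many distinct cut coefficients. Their proof passes backwards through the stages, because the cuts of one stage are columns in the dual constraint matrix of the stage before. Thus each cut is built from determinants whose entries are themselves determinants.

This raises the question of what numbers the finite set contains. A deterministic program is an ordinary linear program, and its basic solutions have polynomial length. One might hope that the same is true of the cuts. Finite convergence, and the polynomial iteration bounds proved since, would then come with a polynomial cost per iteration.

We show that this improvement is possible with one state variable and impossible with two. For deterministic programs with $d\ge2$ state variables and extreme-point dual solutions, the worst-case length of a cut after polynomially many iterations is $d^T$, up to polynomial factors. The lower bound holds for every choice of optimal primal and dual solutions. It concerns exact cuts, and does not apply to implementations that round them.

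Section 2 describes the algorithm and proves two upper bounds. Section 3 reviews earlier complexity results and constructs the examples. Section 4 treats stochastic programs with one state variable and discusses the scope of the results.

## 2 Dual dynamic programming with exact cuts

We consider the model of [15] under the following assumptions.

(D1) Each stage has one outcome, and all data are rational.

(D2) At every reachable state, the feasible region of the stage problem is nonempty and bounded.

(D3) At most $d$ variables of each stage, its *state variables*, appear in the constraints of the next stage.

The future cost functions are given by $Q_{T+1}\equiv0$ and

$$[LP_t]\qquad Q_t(x_{t-1})=\min\{c_t^\top x_t+Q_{t+1}(x_t)\mid A_tx_t=b_t-B_{t-1}x_{t-1},\ x_t\ge0\},$$

where $B_0=0$. The approximate problem $[AP_t]$ replaces $Q_{t+1}(x_t)$ by a variable $\theta$, subject to the cuts $\theta+\beta_j^\top x_t\ge\alpha_j$ that stage $t$ has received. Initially there is one valid cut $\theta\ge-M$, where $M\ge0$ is part of the input. We set $[AP_T]=[LP_T]$.

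The dual feasible region of $[AP_t]$ is

$$\Big\{(\pi,\rho)\ \Big|\ A_t^\top\pi+\sum_j\rho_j\beta_j\le c_t,\quad \sum_j\rho_j=1,\quad\rho\ge0\Big\},\tag{1}$$

with $\rho$ absent when $t=T$. A dual solution gives stage $t-1$ the cut with coefficients

$$\beta=B_{t-1}^\top\pi,\qquad\alpha=b_t^\top\pi+\sum_j\rho_j\alpha_j.\tag{2}$$

**DDP**

**Step 0:** Set $k=1$.

**Step 1:** (Forward pass) For $t=1,\dots,T$, find an optimal solution $x_t^k$ of $[AP_t]$ at $x_{t-1}^k$.

**Step 2:** (Backward pass) For $t=T,\dots,2$, find an optimal dual solution of $[AP_t]$ at $x_{t-1}^k$, using all cuts received so far, and give the cut (2) to stage $t-1$.

**Step 3:** Increase $k$ by one and return to Step 1.

A *run* is an execution with any choices among the optimal solutions. It has *converged* once a forward pass has a cost equal to the optimal value of $[AP_1]$. The *length* of a rational number is the number of bits in its numerator and denominator.

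**Lemma 1** *There is a polynomial $p$ with the following property. If a program of input size $L$ satisfies (D1)–(D3), and DDP uses extreme-point dual solutions, then every cut coefficient of the first $k$ iterations has length at most $k\,d^{T}p(L)$.*

**Proof.** By scaling the rows and the objective, we may assume that the data are integers of absolute value at most $U$. Suppose each $A_t$ has at most $n$ rows and columns, and put $C=n(n+1)!\,U^{n+2}$. For a rational vector $\beta$ with least common denominator $D$, let $h(\beta)=\max\{D,\|D\beta\|_\infty\}$.

Let $(\pi,\rho)$ be an extreme point of (1), and let $J$ be the support of $\rho$. The vectors $(1,\beta_j)$, $j\in J$, are linearly independent, since otherwise $\rho$ could be perturbed in two opposite directions. They vanish outside $d+1$ coordinates, so $|J|\le d+1$.

The vector $(\pi,\rho_J)$ solves a nonsingular system of order at most $n+1$. Clear the denominators in each column $j\in J$ and apply Cramer's rule. This shows that the common denominator of $(\pi,\rho)$, the norm $\|\pi\|_\infty$, and $h(B_{t-1}^\top\pi)$ are each at most

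$$C\prod_{j\in J}h(\beta_j).\tag{3}$$

When $|J|=d+1$ there is a better bound. Every small change in the state coordinates of $w=\sum_j\rho_j\beta_j$ can then be produced by a small change in $\rho_J$ that preserves its sum. Hence $(\pi,w)$ is an extreme point of $\{A_t^\top\pi+w\le c_t\}$, where $w$ is free in the state coordinates and zero elsewhere. This polyhedron involves no cuts, so $h(B_{t-1}^\top\pi)\le C$.

In all cases, if the slopes at stage $t$ have $h(\beta_j)\le H$, then the slopes they generate have $h(\beta)\le CH^d$. Every slope therefore has $h(\beta)\le\bar h$, where $\log\bar h=Td^{T-2}\log C$.

The first $k$ iterations use fewer than $kT$ dual solutions. By (3), each has a denominator of at most $C\bar h^{d+1}$. By (2) and backward induction on $t$, the product of these denominators is a common denominator of all the intercepts. Also $|\alpha|\le M+TnUC\bar h^{d+1}$. Taking logarithms gives the result. ■

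We also need a bound on the number of iterations. The next argument is an exact version of the saturation arguments in [11] and [16].

**Lemma 2** *For $t=2,\dots,T$, suppose that the states entering stage $t$ lie in a polytope on which $Q_t$ is finite, and that the epigraph of $Q_t$ over this polytope has $F_t$ faces. Then every run converges within $1+\sum_tF_t$ iterations.*

**Proof.** Let $\hat Q_t$ be the approximation of $Q_t$ used in forward pass $k$. If $\hat Q_t(x_{t-1}^k)=Q_t(x_{t-1}^k)$ for all $t$, then each $x_t^k$ solves $[LP_t]$, and the run has converged.

Otherwise take the largest $t$ for which equality fails. The value of $[AP_t]$ is then $c_t^\top x_t^k+Q_{t+1}(x_t^k)\ge Q_t(x_{t-1}^k)$. So the next cut for $Q_t$ is tight at $x_{t-1}^k$. Being valid, it is tight on the whole of the smallest face of the epigraph containing $(x_{t-1}^k,Q_t(x_{t-1}^k))$. That face cannot arise in this way again. ■

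## 3 Growth of the cut coefficients

### 3.1 Previous results

Lemma 1 of [15] counts the distinct cuts and does not consider their length. Lan [11], Zhang and Sun [16], and Forcier and Leclère [6] bound the number of iterations needed for a given accuracy, and [16] also gives lower bounds. Dimension-free guarantees are studied in [1].

Most recently, Leclère [12] has shown that randomly sampled SDDP has, in expectation, $O(T\varepsilon^{-(d+1)})$ iterations with a gap above $T\varepsilon$. This assumes that diameters, Lipschitz constants and stage costs are bounded uniformly. These results count iterations or subproblem solutions. We know of no earlier superpolynomial lower bound on the length of DDP cuts for a deterministic program.

The issue is familiar elsewhere. Repeated squaring is the standard example of a short computation with a long result [7]. Gaussian elimination keeps its numbers short when they are suitably reduced [4], whereas some integer variants do not [5]. Halman and Nannicini [9] find a different distinction between one and two state variables, concerning the number of pieces needed to approximate a stochastic value function.

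Our construction makes the backward pass raise a number to the power $d$ at each stage. The last stages form a *clock*, which increases the estimated future cost by about one unit per iteration. This makes old cuts obsolete, so each earlier stage keeps cycling through $d$ pieces of its future cost. Each of the resulting cuts carries a perturbation of size $\sigma$. When the stage problem combines $d$ of them, all terms of order below $\sigma^d$ cancel.

We specify each stage by a polytope of decisions and a cost that is a maximum of affine functions of the decision and the incoming state. To obtain the form $[LP_t]$, add an epigraph variable with bounds that are slack near all feasible states, then shift the variables and add slacks. Every optimal dual solution then gives a tangent to the optimal value of $[AP_t]$, regarded as a function of the incoming state. All stage costs will be nonnegative, and $M\ge0$ is arbitrary.

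### 3.2 A single stage

Fix $d\ge2$, and put

$$\delta=\frac1{10d^2},\qquad\varepsilon_0=\frac{\delta}{4d}.$$

A state is a point $x=(u,\lambda)$ of $X=[-1,1]\times\Lambda$, where $\Lambda=\{\lambda\in\mathbb R^d_+\mid\sum_i\lambda_i=1\}$. The $d$ state variables are $v_0=u$ and $v_i=\lambda_i$ for $1\le i<d$. We treat $\lambda_d$ as an abbreviation for $1-\sum_{i<d}\lambda_i$.

For $i=1,\dots,d$, define the affine functions

$$y_i(x)=\sum_{j=1}^d\big((j-i)\bmod d\big)\lambda_j,\qquad
\ell_i(x)=v_{d-1}+\sum_{j=1}^{d-1}\Big(\mathbf 1_{\{i\le j\}}-\frac jd\Big)v_{j-1}.$$

Subscripts of $\lambda$, $y$ and $\ell$ are read modulo $d$. The following identities hold for all $v\in\mathbb R^d$:

$$y_i-y_{i+1}=1-d\lambda_i\quad(\text{all }i),\qquad\sum_{i=1}^dy_i=\frac{d(d-1)}2,\tag{4}$$

$$\ell_i-\ell_{i+1}=v_{i-1}\quad(1\le i<d),\qquad\sum_{i=1}^d\ell_i=d\,v_{d-1}.\tag{5}$$

On $X$ we have $0\le y_i\le d-1$ and $|\ell_i|\le2$. The coefficient of $u$ in $\ell_i$ is nonzero and less than one in absolute value. Let

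$$R_i=\{x\in X\mid y_i(x)>y_j(x)+\tfrac12\ \text{ for all }j\not\equiv i\}.$$

We call a sequence of functions

$$\gamma_j(x)=H_j+y_j(x)+\sigma_j\ell_j(x),\qquad j=1,\dots,k,$$

*rotating* if $H_1\ge d$, every $|\sigma_j|\le\varepsilon_0$, and every increment $H_{j+1}-H_j$ is at least $1-4\delta$. For such a sequence, and $u\in[-1,1]$, put

$$\varphi_k(u)=\min_{\lambda\in\Lambda}\max_{j\le k}\gamma_j(u,\lambda),\qquad
\Psi_k=\min_{\lambda\in\Lambda}\max_{j\le k}\,(H_j+y_j).$$

The function $\varphi_k$ is convex. If all $|\sigma_j|\le\varepsilon$, then

$$\varphi_k\text{ is }\varepsilon\text{-Lipschitz},\qquad|\varphi_k-\Psi_k|\le2\varepsilon.\tag{6}$$

Since $H_{j+d}-H_j>4\varepsilon_0$, only the last $d$ indices matter in either maximum.

**Lemma 3** *Let $\gamma_1,\dots,\gamma_k$ be rotating.*

*(a) If $\lambda$ attains the minimum defining $\varphi_k(u)$, then $(u,\lambda)\in R_{k+1}$.*

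*(b) If $k\ge2$, then $\Psi_k-\Psi_{k-1}\ge\min_{j<k}(H_{j+1}-H_j)$. If $k>d$, then $\Psi_k-\Psi_{k-1}\le\max_{k-d\le j<k}(H_{j+1}-H_j)$.*

*(c) Suppose that $k\ge d$, that $\sigma_j=\sigma$ for $k-d<j\le k$, and that $H_{j+1}-H_j\le1-\delta$ for $k-d<j<k$. Then $\varphi_k$ is affine with slope $\sigma^d/d^{\,d-1}$.*

**Proof.** (a) At the vertex $\lambda_k=1$ we have $y_j=(k-j)\bmod d$. Since $H_k-H_j\ge(k-j)(1-4\delta)$, every $\gamma_j$ is at most $H_k+4\delta(d-1)+2\varepsilon_0$ there. At a minimizer, $\gamma_k$ is no larger than this. Hence

$$1-\lambda_k\le y_k\le4\delta(d-1)+4\varepsilon_0\le4\delta d.$$

For $j\not\equiv k+1$, the difference $y_{k+1}-y_j$ is at least $1$ at the vertex $\lambda_k=1$, and at least $-(d-1)$ at the other vertices. So at a minimizer

$$y_{k+1}-y_j\ge1-d(1-\lambda_k)\ge1-4\delta d^2=\tfrac35.$$

(b) A cyclic shift of the coordinates maps $\Lambda$ onto itself and replaces each $y_{j+1}$ by $y_j$. Dropping the index $1$ and applying this shift gives

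$$\Psi_k\ge\min_{\lambda\in\Lambda}\max_{j<k}\,(H_{j+1}+y_j),$$

which proves the first inequality. If $k>d$, the display is an equality, and its maximum can be restricted to $k-d\le j<k$. This proves the second.

(c) Fix $u\in[-1,1]$. Label the last $d$ functions $\gamma_{(1)},\dots,\gamma_{(d)}$ by their indices modulo $d$. By (4) and (5), they are all equal exactly when

$$d\,v_i=1+H_{(i)}-H_{(i+1)}+\sigma v_{i-1},\qquad i=1,\dots,d-1.\tag{7}$$

This triangular system has a unique solution. We show that it is feasible and optimal.

Since $|H_{(i)}-H_{(i+1)}|\le(d-1)(1-\delta)$ and $|\sigma|\le\delta$, induction on $i$ gives $|v_i|\le1$. By (5), $|\ell_j-\ell_{j+1}|\le d$ for every $j$. For $k-d<j<k$, the equality $\gamma_j=\gamma_{j+1}$ now gives

$$d\lambda_j=1-(H_{j+1}-H_j)+\sigma(\ell_j-\ell_{j+1})\in[\delta-d\varepsilon_0,\ 4\delta+d\varepsilon_0]\subset(0,5\delta).$$

These $d-1$ coordinates are positive and sum to less than one, so $\lambda\in\Lambda$.

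Suppose that a displacement $\xi$ of $v$, with $\xi_0=0$, changes each $\gamma_{(i)}$ by an amount $a_i\le0$. By (4) and (5),

$$\sum_i|a_i|=|d\sigma\xi_{d-1}|\le d\varepsilon_0\|\xi\|_\infty.$$

On the other hand, for an index $i\ge1$ with $|\xi_i|=\|\xi\|_\infty$,

$$|a_i-a_{i+1}|=|d\xi_i-\sigma\xi_{i-1}|\ge(d-\varepsilon_0)\|\xi\|_\infty.$$

Thus $\xi=0$, and the solution of (7) is the minimizer.

Finally, $\varphi_k(u)$ is the average of the $d$ equal values. By (4) and (5), this is a constant plus $\sigma v_{d-1}$. By (7), $v_{d-1}$ is affine in $u$ with slope $(\sigma/d)^{d-1}$. ■

### 3.3 A chain of stages

For a run of DDP, let $V_k$ denote the optimal value of $[AP_1]$ after $k$ backward passes. A program with nonnegative stage costs is a *$K$-clock* if, for every $M\ge0$ and every run,

$$V_1\ge0,\qquad1-3\delta\le V_{k+1}-V_k\le1-2\delta\quad(1\le k<K).$$

Given a $K$-clock and an integer $s\ge2$, we place $s$ new stages in front of it. Define

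$$g(x,u)=\max\Big\{\frac{2d-1}4,\ \max_{i}\Big(y_i(x)+\frac{|4u-\ell_i(x)|}{24}\Big)\Big\}.$$

Each stage $t\le s$ chooses $x_t=(u_t,\lambda^t)\in X$. The costs are as follows.

- Stage $1$ costs $y_d(x_1)$.
- Stage $t$, for $2\le t\le s$, costs $d+g(x_{t-1},u_t)-y_d(x_{t-1})+y_d(x_t)$.
- Stage $s+1$ is the first stage of the clock, with the added cost $d+\max_i\big(y_i(x_s)+\varepsilon_0\ell_i(x_s)\big)-y_d(x_s)$.

The remaining stages are those of the clock. We call this program $[P_s]$. The separate terms in $y_d$ cancel in the total cost, and serve only to determine the first forward pass. The clock's variables do not interact with $x_s$, so a run on $[P_s]$ induces a run on the clock.

Put $k_r=1+r(d-1)$ and

$$\tau_0=\varepsilon_0,\qquad\tau_{r+1}=\frac{\tau_r^{\,d}}{4d^{\,d-1}},\qquad\text{so that}\quad0<\tau_r\le\varepsilon_0^{\,d^r}.$$

**Lemma 4** *In every run on $[P_s]$, and for $0\le r<s$, the cuts received by stage $s-r$ in iterations $k=1,\dots,K$ have the form*

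$$\theta+y_d(x)\ge\gamma_k(x)\tag{8}$$

*for a rotating sequence. Moreover, $\sigma_k=\tau_r$ whenever $k_r\le k\le K$.*

**Proof.** We first locate the trial points. In iteration 1, stage $t\le s$ chooses $\lambda$ to minimize $y_d$. So $\lambda_d=1$ and $x_t^1\in R_1$.

Suppose that the first $k\ge 1$ cuts of this stage have the stated form. The initial cut is then redundant, because $\gamma_1-y_d\ge1-2\varepsilon_0>0$ on $X$. In $[AP_t]$, the vector $\lambda$ affects the objective only through $y_d+\theta=\max_{j\le k}\gamma_j$. Hence Lemma 3(a) gives

$$x_t^{k+1}\in R_{k+1},\quad\text{whatever the incoming state.}\tag{9}$$

Let $\varepsilon_r=4^{-r}\varepsilon_0$ and $\eta_r=6\sum_{i<r}\varepsilon_i$, so that $\eta_r\le8\varepsilon_0\le\delta$. We prove the lemma by induction on $r$, together with the bounds

$$|\sigma_k|\le\varepsilon_r,\qquad H_{k+1}-H_k\ge1-3\delta-\eta_r,\tag{10}$$

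$$H_{k+1}-H_k\le1-2\delta+\eta_r\quad\text{for }k\ge k_r.\tag{11}$$

Here and below, iteration indices do not exceed $K$.

Let $r=0$. Near a point of $R_k$, the maximum in the added cost of stage $s+1$ is attained only by $i\equiv k$. If $x_s^k\in R_k$, the cut is therefore (8) with $H_k=d+V_k$ and $\sigma_k=\varepsilon_0$. The clock inequalities and (9) give all the claims by induction on $k$.

Now suppose that the claims hold at stage $t=s-r\ge2$, and let $\varphi_k$ and $\Psi_k$ refer to its cuts. Assume that $x_{t-1}^k\in R_k$. At this point (4) gives

$$y_k>\frac{d-1}2+\frac{d-1}{2d}\ge\frac{2d-1}4.$$

Also, each term $|4u-\ell_i|/24$ is at most $1/4$. So for all $x$ near $x_{t-1}^k$ and all $u\in[-1,1]$,

$$g(x,u)=y_k(x)+\tfrac16\,|u-\ell_k(x)/4|.$$

The point $\bar u=\ell_k(x_{t-1}^k)/4$ lies in $[-\frac12,\frac12]$, and the Lipschitz constant of $\varphi_k$ is less than $1/6$. In backward pass $k$, the optimal value of $[AP_t]$ near $x_{t-1}^k$ is therefore

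$$d-y_d(x)+y_k(x)+\varphi_k\big(\ell_k(x)/4\big).$$

Every tangent to this function at $x_{t-1}^k$ gives a cut of the form (8), with parameters

$$H_k'=d+\varphi_k(\bar u)-\mu\bar u,\qquad\sigma_k'=\mu/4,\qquad\text{for some }\mu\in\partial\varphi_k(\bar u).$$

By (6),

$$|\sigma_k'|\le\varepsilon_{r+1},\qquad|H_k'-d-\Psi_k|\le3\varepsilon_r.\tag{12}$$

Since $\Psi_1=H_1\ge d$, we have $H_1'\ge d$. Lemma 3(b) and (12) give (10) for the primed parameters up to index $k$, with $r+1$ in place of $r$. The new sequence is thus rotating, and (9) gives $x_{t-1}^{k+1}\in R_{k+1}$. By induction on $k$, our assumption on the trial point holds throughout.

Finally, let $k\ge k_{r+1}=k_r+d-1$. Every index $j>k-d$ is then at least $k_r$. The second inequality of Lemma 3(b), with (12), gives (11) for the primed parameters and $r+1$. Lemma 3(c) applies with $\sigma=\tau_r$, so $\mu=\tau_r^d/d^{\,d-1}$ and $\sigma_k'=\tau_{r+1}$. ■

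It remains to supply clocks. Put $a=1-2\delta$.

The *short clock* has two stages, and is a slow instance of Kelley's method [10]. Its first stage chooses $z\in[0,K]$ at cost $a(K-z)$. Its second stage costs

$$2az+\max\Big\{0,\ \max_{1\le j<K}3^{K-j}(j-z)\Big\}.$$

The *long clock* has $m+1$ stages and bounded data. Stage $t\le m$ chooses $z_t\in[-1,1]$. With $z_0=z_{m+1}=0$, stage $t$ costs

$$\frac a2\,\big(2+|z_{t-1}|+z_{t-1}-z_t\big).$$

**Lemma 5** *For $K\ge2$, the short clock is a $K$-clock. The long clock with $m=4K$ is a $K$-clock if $K\ge1/\delta$.*

**Proof.** In the short clock, the first trial point is $z=K$. It yields the cut $\theta\ge2az$, which makes the initial cut redundant. The new minimizer is $z=0$, and $V_1=aK$.

At $z=j-1$, the piece with index $j$ is the unique largest, because $i+1<3^i$ for $i\ge1$. Once pieces $1,\dots,j$ have been added, the first-stage objective is strictly decreasing for $z<j$ and equals $aK+az$ for $z\ge j$. Its unique minimizer is $z=j$. Thus $V_k=aK+a(k-1)$ for $k\le K$.

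For the long clock, omit the factor $a/2$. After backward pass $k$, the value of stage $m+1-r$ at incoming state $z$ has the form $|z|+z+G(r,k)$, where $G(0,k)=2$. Set $G(r,0)=G(r,1)-2$ and $D(r,k)=G(r,k)-G(r,k-1)$. We claim that

$$G(r,1)=r+2,\qquad D(r,k)=2\Pr[S_r\ge k-1]\quad(k\ge1),\tag{13}$$

where $S_r$ is the number of heads in $r$ fair coin tosses.

This holds for $r=0$. Suppose it holds for $r$. In iteration $k$, stage $m-r$ receives the cut $\theta-z\ge G(r,k)+\mu_kz$, where $\mu_k$ is a subgradient of $|\cdot|$ at its trial point $z^k$. We have $z^1=1$, and the first cut makes the initial cut redundant.

As long as the slopes $\mu_1,\dots,\mu_k$ alternate between $1$ and $-1$, the next trial point is $z^{k+1}=-\mu_kD(r,k)/2$, and

$$G(r+1,k)=2+\tfrac12\big(G(r,k)+G(r,k-1)\big).\tag{14}$$

Since $D(r,k)>0$ for $k\le r+1$, the slopes do alternate up to $k=r+2$. At that point the minimizer is $z=0$. All later cuts have the same height at zero, so the minimum does not change. Thus (14) holds for all $k$, and Pascal's rule gives (13) for $r+1$.

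Restoring the factor $a/2$, we obtain $V_1\ge0$ and $V_{k+1}-V_k=a\Pr[S_{4K}\ge k]$. For $k<K$, Chebyshev's inequality shows that this probability is at least $1-1/K\ge1-\delta$. ■

We can now state the main results. The first shows that the factor $d^T$ in Lemma 1 cannot be replaced by an exponential with a smaller base.

**Theorem 6** *For all $d\ge2$ and $T\ge4$ there is a $T$-stage program satisfying (D1)–(D3), of input size polynomial in $d$ and $T$, on which every run of DDP has the following properties.*

*(i) In iteration $1+(d-1)(T-3)$, it computes a cut with a nonzero coefficient of absolute value less than $2^{-d^{T-3}}$. This coefficient has length greater than $d^{T-3}$.*

*(ii) It converges within $\kappa_dT$ iterations, where $\kappa_d$ depends only on $d$.*

**Proof.** Take $[P_s]$ with $s=T-2$ and the short clock with $K=k_{s-1}$. The last stage has $O(dT)$ constraints with entries of $O(dT)$ bits. Each other stage has $O(d)$ constraints with entries of $O(\log dT)$ bits.

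By Lemma 4, the cut received by stage 1 in iteration $K$ has $\sigma_K=\tau_{T-3}$. Its coefficient of $u$ is nonzero and smaller than $\tau_{T-3}$ in absolute value. The denominator of this coefficient therefore exceeds $2^{d^{T-3}}$, which proves (i).

For (ii), put $\tilde Q_t=Q_t+y_d$ for $2\le t\le s+1$. For $t\le s$,

$$\tilde Q_t(x)=d+\min_{(u',\lambda')\in X}\big\{g(x,u')+\tilde Q_{t+1}(u',\lambda')\big\}.$$

When $\lambda$ is the barycentre of $\Lambda$, the function $g((u,\lambda),u')$ takes its least value $(2d-1)/4$ for all $u,u'\in[-1,1]$. Hence $\min_\lambda\tilde Q_t(u,\lambda)$ is independent of $u$ for $t\le s$. It follows that, for $t<s$, the function $\tilde Q_t(x)$ is a constant plus $\min_{|u'|\le1}g(x,u')$.

Up to additive constants, $\tilde Q_s$ and $\tilde Q_{s+1}$ also depend only on $d$. So $F_2,\dots,F_{s+1}$ are bounded in terms of $d$. The last function $Q_T$ is univariate with at most $K$ pieces. Lemma 2 completes the proof. ■

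The short clock has steep slopes. The second result shows that neither large data nor high accuracy is needed for exponential growth.

**Theorem 7** *Let $T=9s+1$ with $s\ge20$. There is a $T$-stage program satisfying (D1)–(D3) with $d=2$, whose stages are drawn from a fixed finite list, on which every run of DDP has the following properties.*

*(i) In iteration $s$, it computes a cut coefficient of length greater than $2^s$.*

*(ii) At the end of that iteration, the lower bound is still more than $T/11$ below the optimal value.*

*(iii) It converges in $O(T)$ iterations.*

**Proof.** Here $\delta=1/40$ and $\varepsilon_0=1/320$. Take $[P_s]$ with the long clock for $K=2s$, which has $8s+1$ stages. Since $k_{s-1}=s$ and $\tau_{s-1}\le320^{-2^{s-1}}<2^{-2^s}$, Lemma 4 gives (i) as before.

Let $\varphi_k$ and $\Psi_k$ refer to stage 1. After $k\le2s$ iterations the lower bound is $\min_u\varphi_k(u)$, which is within $2\varepsilon_0$ of $\Psi_k$. By Lemma 3(b), the lower bound rises by at least

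$$s(1-4\delta)-4\varepsilon_0=0.9s-\tfrac1{80}>T/11$$

between iterations $s$ and $2s$. It never exceeds the optimal value, so (ii) follows.

Every future cost function within the long clock is a constant plus $\frac a2(|z|+z)$. The others were described in the proof of Theorem 6. Lemma 2 gives (iii). ■

**Remark 3.1:** In Theorem 7, the state sets and stage costs are bounded independently of $T$. The same is true of the slopes of all cuts, since the incoming state affects only a Lipschitz stage cost. These are the uniform bounds under which [12] obtains an iteration count linear in $T$. Nevertheless, storing the exact cuts as rational numbers takes $2^{\Omega(T)}$ bits before the error per stage falls to $1/11$.

**Remark 3.2:** For $d=2$ we have $\tau_r=8\cdot2560^{-2^r}$. In Theorem 6 with 43 stages, a single denominator computed in iteration 41 occupies more than a terabyte. The same cut gives $\lambda_1$ the coefficient $\tau_{40}-2$, so allowing a separate exponent, as in floating point, does not give a short exact representation.

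## 4 Discussion

A deterministic program is a special case of the stochastic model in [15], so the lower bounds apply to SDDP under any sampling scheme. The requirement of two state variables is sharp in that larger class as well. There, the right-hand sides are stagewise independent with finitely many outcomes. A cut is the probability-weighted average of the expressions (2), with one stored extreme-point dual solution for each outcome.

**Lemma 8** *Consider the stochastic model of [15] with rational data and one state variable. Suppose that each iteration adds one cut per stage, and stores at most one new extreme-point dual solution per stage and outcome. Then the cuts of the first $k$ iterations have length polynomial in $k$ and the input size.*

**Proof.** Use the notation of Lemma 1. Let $q$ bound the number of outcomes per stage, and let $P$ be a common denominator of the probabilities.

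If $|J|=2$, or if $t=T$, then $h(B_{t-1}^\top\pi)\le C$. If $J=\{j\}$, then $\pi$ is a vertex of $\{A_t^\top\pi\le c_t-\beta_j\}$. Its denominator divides the product of the denominator of $\beta_j$ and a subdeterminant of $A_t$. Also $\|B_{t-1}^\top\pi\|_\infty\le C(1+\|\beta_j\|_\infty)$.

Each stage stores at most $kq$ dual solutions. Passing back one stage therefore multiplies a common denominator of all slopes by at most $PC^{kq}$. So every slope has

$$h(\beta)\le\bar h=(2PC^{kq+1})^T.$$

By (3), each dual solution has a denominator of at most $C\bar h^2$. The product of these denominators, multiplied by $P^T$, is a common denominator of the intercepts. Their magnitudes are bounded as in Lemma 1. ■

**Remark 4.1:** The long coefficients do not come from a poor choice of dual solution. By Lemma 3(c), the relevant value function is differentiable at the trial point, so its tangent is unique. Deleting dominated cuts does not help either, since it leaves every approximation unchanged.

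**Remark 4.2:** Our backward pass uses each new cut immediately, as is usual in SDDP. The indexing in [15] can also be read as starting from $\theta\ge-\infty$ and using only cuts from earlier iterations. The same growth occurs under that reading, with a stage that has no finite cut minimizing its own cost. The $j$th finite cut of stage $t$ is still computed from the first $j$ finite cuts of stage $t+1$, at a point chosen using its own first $j-1$. This is all that Lemmas 4 and 5 use. The cuts of stage $t$ are merely delayed by $T-1-t$ iterations.

**Remark 4.3:** Practical codes round their cuts, and convergence with inexact cuts is analysed in [8]. Our theorems do not say that such codes are slow or inaccurate. They show that, with two or more state variables, a polynomial running-time bound cannot hold for the algorithm that explicitly stores every exact cut. For stochastic programs with $d\ge2$ and several outcomes per stage, we have not determined the exact growth rate.

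## References

[1] BARROS, P., GUIGUES, V., LIANG, J., and MONTEIRO, R. Dimension-Free Complexity Guarantees for Dual Dynamic Programming, arXiv:2606.10203, 2026.

[2] BIRGE, J.R. Decomposition and Partitioning Methods for Multistage Stochastic Linear Programs, Operations Research, 33, 989-1007, 1985.

[3] CHEN, Z.L., and POWELL, W.B. Convergent Cutting-Plane and Partial-Sampling Algorithm for Multistage Stochastic Linear Programs with Recourse, Journal of Optimization Theory and Applications, 102, 497-524, 1999.

[4] EDMONDS, J. Systems of Distinct Representatives and Linear Algebra, Journal of Research of the National Bureau of Standards, 71B, 241-245, 1967.

[5] FANG, X.G., and HAVAS, G. On the Worst-Case Complexity of Integer Gaussian Elimination, Proceedings of ISSAC, 28-31, 1997.

[6] FORCIER, M., and LECLÈRE, V. Trajectory Following Dynamic Programming Algorithms without Finite Support Assumptions, Journal of Convex Analysis, 30, 2023.

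[7] GRÖTSCHEL, M., LOVÁSZ, L., and SCHRIJVER, A. Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[8] GUIGUES, V. Inexact Cuts in Stochastic Dual Dynamic Programming, SIAM Journal on Optimization, 30, 407-438, 2020.

[9] HALMAN, N., and NANNICINI, G. Toward Breaking the Curse of Dimensionality: An FPTAS for Stochastic Dynamic Programs with Multidimensional Actions and Scalar States, arXiv:1811.11680, 2018.

[10] KELLEY, J.E. The Cutting-Plane Method for Solving Convex Programs, Journal of the Society for Industrial and Applied Mathematics, 8, 703-712, 1960.

[11] LAN, G. Complexity of Stochastic Dual Dynamic Programming, Mathematical Programming, 191, 2022.

[12] LECLÈRE, V. SDDP Has Polynomial Iteration Complexity in the Horizon, arXiv:2610.12713, 2026.

[13] LINOWSKY, K., and PHILPOTT, A.B. On the Convergence of Sampling-Based Decomposition Algorithms for Multistage Stochastic Programs, Journal of Optimization Theory and Applications, 125, 349-366, 2005.

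[14] PEREIRA, M.V.F., and PINTO, L.M.V.G. Multi-Stage Stochastic Optimization Applied to Energy Planning, Mathematical Programming, 52, 359-375, 1991.

[15] PHILPOTT, A.B., and GUAN, Z. On the Convergence of Sampling-Based Methods for Multi-Stage Stochastic Linear Programs, manuscript, 2007. See also: On the Convergence of Stochastic Dual Dynamic Programming and Related Methods, Operations Research Letters, 36, 450-455, 2008.

[16] ZHANG, S., and SUN, X.A. Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization, Mathematical Programming, 196, 935-985, 2022.
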